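# A Lower Bound for Branch-and-Bound Robustness Certification That Holds for Every Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deterministic robustness verifiers combine convex relaxations, bound tightening and branching. Verifying a given network is NP-hard, but certified training is free to choose another network that is easier to verify. It has been unclear whether this freedom always suffices when some small network is robust. We prove that it does not, for every $\ell_p$ threat model with $1\le p<\infty$. On an explicit task in dimension $n$, a ReLU network of polynomial size is robust at radius $\tilde\Omega(n^{1/p})$ on all data points. On the same task, no polynomial-size network can be certified beyond radius $\tilde O(n^{1/(2p)})$, with accuracy noticeably above one half, in polynomially many steps of branch-and-bound with linear or semidefinite relaxations. Certifying a constant fraction of the achievable radius takes $\exp(\tilde\Omega(n^{1/5}))$ neurons or steps. The result is unconditional and places no restriction on depth, weights or branching rule.

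**Keywords:** certified robustness, neural network verification, convex relaxation barrier, branch-and-bound, bounded independence

## 1 Introduction

### 1.1 Certified robustness

A network $F:\mathbb R^n\to\mathbb R$ is *robust* at a point $x$ with label $\sigma\in\{\pm1\}$ and radius $r$ if

$$\sigma F(y)>0\qquad\text{whenever }\|y-x\|_p\le r. \tag{1.1}$$

A verifier tries to prove (1.1). The probability that it succeeds on a random labeled point is the *certified accuracy*. Most verifiers solve a linear or semidefinite relaxation of (1.1) [9, 24, 31], use it to tighten the bounds on hidden neurons, and split into cases when it is inconclusive [26, 27].

Relaxations of a given network are often loose, which is known as the convex relaxation barrier [25]. The usual remedies are to branch more and to train the network for the verifier. We study whether they are enough:

> If a task has a robust network of polynomial size, does it have a network of polynomial size for which a comparable radius can be certified in polynomially many steps?

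### 1.2 Related work

NP-hardness of verification [15] concerns a prescribed network and does not exclude a better choice. In the other direction, networks certifiable by interval arithmetic are universal approximators [1, 28], and so are spectrally normalized networks [11, 23]. These theorems give no polynomial size bound. Known obstructions concern exact bounds from interval or single-neuron relaxations [2, 22], the difficulty of constructing certifiable approximations [28], or norm-constrained architectures [6, 30]. We know of no superpolynomial lower bound that covers every network together with verifiers that tighten and branch.

Concentration of measure limits the Hamming robustness of any classifier under the uniform distribution to order $\sqrt n$ [19]. Error-correcting codes have been used to build tasks that have robust classifiers but present other computational difficulties [5].

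The closest techniques come from lower bounds on positive semidefinite rank [16, 17]. In particular, [8] derives rank bounds from bounded independence by applying noise to both factors of a factorization. Our Lemma 7.2 is a tool of the same kind with a weaker rate, proved here to keep the paper self-contained. Shifted Hamming distance matrices were studied in [13]. Rank bounds apply to a single relaxation shared by all inputs, whereas a verifier builds different relaxations and a different search tree for every input. We bridge this gap with a deletion argument related to those for monotone real circuits [10, 12].

### 1.3 Our contributions

We answer the question negatively for every finite $p$.

- **A bound for all networks and adaptive verifiers.** Suppose each class is $k$-wise uniform with $k=\tilde\Omega(n)$. Then polynomial-size certificates obey the same $\tilde O(\sqrt n)$ limit on the Hamming radius that holds under the uniform distribution, however far apart the classes are (Theorem 3.1). This order is optimal up to a logarithm.
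- **An explicit separation.** On a Reed–Solomon task, the achievable $\ell_2$ radius is of order $\sqrt{n/\log n}$, while polynomial effort certifies only $O(n^{1/4}\sqrt{\log n})$ (Theorem 3.2).
- **A way to remove adaptivity.** We find large subsets of the two classes on which every search tree collapses to one leaf (Lemma 5.1). We then prove a rank bound that survives restriction to arbitrary subsets of that size (Lemma 5.4).

### 1.4 Notations

Let $\Omega=\{\pm1\}^n$, with Hamming distance $\Delta(x,y)=(n-\langle x,y\rangle)/2$. On $\Omega$ we have $\|x-y\|_p^p=2^p\Delta(x,y)$. Unless a measure is indicated, $\mathbb E$, $\mathbb P$ and $L^q$ refer to the uniform distribution on $\Omega$. A distribution is *$k$-wise uniform* if any $k$ coordinates are independent and uniform.

We write $\chi_I(x)=\prod_{i\in I}x_i$. The noise operator is defined by $P_\rho\chi_I=\rho^{|I|}\chi_I$ and acts entrywise on matrix-valued functions. For $\rho\in[0,1]$ it averages over independent bit flips.

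For a symmetric matrix, $X=X_+-X_-$ is the decomposition into positive and negative parts. The positive semidefinite matrices of order $R$ form the cone $\mathbb S_+^R$. The letter $C$ denotes an absolute constant.

## 2 Verifiers and interpretation

### 2.1 Branch-and-bound with convex relaxations

Consider a ReLU network with $S$ neurons and arbitrary skip connections. If $a_j$ is the pre-activation of neuron $j$, put

$$b_j=\max(a_j,0),\qquad c_j=b_j-a_j,\qquad \theta_j=\mathbf 1[a_j>0].$$

The *variables* are $1,y_i,a_j,b_j,c_j,\theta_j,F$ and their negatives, viewed as functions of the input $y$. A *slack* is a function $\phi-t$, where $\phi$ is a variable and $t\in\mathbb R$.

A *subproblem* is a list of bounds on variables. Its *region* is the set of inputs that satisfy the list. The ball constraint is not part of the list. A function is *derived* if, on the region, it is written as a nonnegative combination of the following:

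- **(R1)** squares of linear combinations of variables;
- **(R2)** products of at most two slacks, each nonnegative on the region;
- **(R3)** ball constraints $r\|w\|_{p'}-\langle w,y-x\rangle$, where $w\in\mathbb R^n$ and $p'$ is the dual exponent, and also $r^2-\|y-x\|_2^2$ if $p=2$.

> **Algorithm 1** (generic verifier)
>
> **Input:** the network $F$, a labeled point $(x,\sigma)$, a radius $r>0$.
>
> **Initialization:** open one subproblem, with the bound $\sigma F\le0$.
>
> **Steps:** while a subproblem is open, apply one of three rules to it.
> - *Tighten:* derive $t-\phi$ and add the bound $\phi\le t$.
> - *Split:* replace it by two copies, with $\phi\le t$ and $\phi\ge t$ added respectively.
> - *Prune:* derive $-1$ and close it.
>
> **Output:** "certified" once no subproblem is open.

Feasible dual solutions of the standard relaxations are derivations. Suppose that $l\le a\le u$ is known, with $l<0<u$. The triangle relaxation consists of $b\ge0$, $c\ge0$ and

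$$u(a-l)-(u-l)b=(u-b)(-l-c)\ge0 .$$

This covers interval propagation, CROWN and its optimized variants [27, 31]. The constraints of mixed-integer formulations [26] are $\theta(u-a)\ge0$ and $(1-\theta)(a-l)\ge0$. Semidefinite relaxations [24] add (R1), products of an upper and a lower bound, and the identity $bc=0$.

Lipschitz certificates based on spectral norms or on LipSDP [9] use (R1) together with

$$(b-b^x)(a-a^x)-(b-b^x)^2=c^xb+b^xc\ge0,$$

where the superscript denotes the value at $x$. Finally, a derived positive lower bound on $\sigma F$ allows pruning, by adding the slack $-\sigma F$.

### 2.2 Certificates on the cube

Our lower bound holds in a more generous model. A *dictionary* $\Phi=(\phi_1,\dots,\phi_N)^\top$ is any list of real functions on $\Omega$ that contains $1$ and is closed under negation. It may depend on the classifier and the task, but not on the point being certified. Slacks are now functions $\phi_j-t$.

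A *$\Phi$-tree* is a binary tree whose nodes carry subsets of $\Omega$, called regions. The region of each internal node is divided between its children by a test $\phi_j\ge t$. Because $\Omega$ is finite and $\Phi$ is closed under negation, either child can be described by a test of this form.

**Definition 2.1.** A *certificate of radius $h>0$ and degree $D$* for $F$ at $(x,\sigma)\in\Omega\times\{\pm1\}$ is a $\Phi$-tree with root region $\{y\in\Omega:\sigma F(y)\le0\}$ such that, on the region of each leaf,

$$\Delta(x,y)-h=\sum_g g(y)\,\Phi(y)^\top Q_g\,\Phi(y). \tag{2.1}$$

The sum is finite and each $Q_g\succeq0$. Each $g$ is a product of at most $D$ slacks that are nonnegative on that region.

The tree, the thresholds and the coefficients may depend on $x$ in any way. A leaf with empty region satisfies (2.1) trivially.

**Lemma 2.2.** *Let $1\le p<\infty$. If Algorithm 1 certifies radius $r$ at a point of $\Omega$ in $K$ steps, then that point has a certificate of radius $(r/2)^p$ and degree $2$ with at most $K$ leaves. The dictionary consists of the $2(n+4S+2)$ variables.*

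*Proof.* See Section 8. ∎

## 3 Main results

**Theorem 3.1.** *Let $\mu$ and $\nu$ be $k$-wise uniform on $\Omega$, where $k\ge1$. Let $F:\Omega\to\mathbb R$ be any function, let $\Phi$ be any dictionary of size $N$, and let $M\ge\max\{n,K,(N+1)^{D+1}\}$. Suppose that*

1. *with probability at least $1/M$ over $x\sim\mu$, the point $(x,+1)$ has a certificate of radius $h$ and degree $D$ with at most $K$ leaves;*
2. *$\nu\{F\le0\}\ge1/M$.*

*Then*

$$h\le C\left(\sqrt n\,\log M+n\,k^{-2/3}\log^{10/3}M\right).$$

**Theorem 3.2.** *Let $n=\kappa2^\kappa$ with $\kappa\ge3$. There is an explicit balanced binary classification task on $\Omega$ with the following properties for every $1\le p<\infty$.*

*(a) One ReLU network of size $n^{O(1)}$, the same for all $p$, is robust at every data point for every radius below*

$$r_*=\tfrac12\big(n/(4\kappa)\big)^{1/p}.$$

*(b) Let $m\ge n$. Take any ReLU network with at most $m$ neurons, and allow Algorithm 1 at most $m$ steps per input. Its certified accuracy is at most $\frac12+\frac1m$ whenever*

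$$(r/2)^p\ge C\left(\sqrt n\,\log m+n^{1/3}\kappa^{2/3}\log^{10/3}m\right).$$

**Remark 3.3.** A constant classifier has certified accuracy $1/2$. Fix $p$. For $m=n^{O(1)}$, exceeding $\frac12+\frac1m$ forces $r=O((\sqrt n\log n)^{1/p})$. Exceeding it at radius $\varepsilon r_*$ forces

$$m\ge\exp\big(c\,n^{1/5}/\sqrt{\log n}\big),\qquad c=c(\varepsilon,p)>0.$$

**Remark 3.4.** The order $\sqrt n$ in Theorem 3.1 cannot be lowered. For $F(y)=\sum_iy_i$,

$$\Delta(x,y)-\tfrac12F(x)=\tfrac12(-F(y))+\tfrac12\sum_i(1-x_i)(1+y_i).$$

When $F(x)>0$, this is a one-leaf certificate of radius $F(x)/2$. Under any $4$-wise uniform distribution, the moments $\mathbb EF=0$, $\mathbb EF^2=n$ and $\mathbb EF^4\le3n^2$ give $\mathbb E\max(\pm F,0)\ge\sqrt{n/12}$. By the Paley–Zygmund inequality, each event $\{\pm F\ge\sqrt{n/48}\}$ has probability at least $1/48$.

**Remark 3.5.** Theorem 3.1 never uses the way in which $F$ or $\Phi$ is computed, and it depends on $N$ only through $\log N$. One may therefore add the signed sums and activation-pattern indicators of all groups of $g$ neurons, as multi-neuron relaxations do. This multiplies $\log M$ by $O(g)$.

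## 4 An explicit task

We deduce Theorem 3.2 from Theorem 3.1.

### 4.1 The data

Let $q=2^\kappa$. Draw a polynomial over $\mathbb F_q$ of degree at most $q/2$. Its coefficient of degree $q/2$ is $0$ for the label $+1$ and $1$ for the label $-1$. The other coefficients are independent and uniform. The data point lists the $q$ values of the polynomial, each written as $\kappa$ signs.

Within either class, any $q/2$ values are independent and uniform. Both class distributions are therefore $k$-wise uniform with $k=q/2=n/(2\kappa)$.

Suppose the certified accuracy exceeds $\frac12+\frac1m$. Then more than a $2/m$ fraction of each class is certified, and certified negative points satisfy $F<0$. By Lemma 2.2, Theorem 3.1 applies with $D=2$, $h=(r/2)^p$ and $M=(10m+5)^3$. This proves part (b).

### 4.2 The robust network

Distinct polynomials of degree at most $q/2$ differ in at least $q/2$ values. Reed–Solomon decoding [18] thus gives a Boolean circuit of polynomial size that recovers the label from any string with fewer than $q/4$ wrong bits. Replace AND, OR and NOT by $\min$, $\max$ and $t\mapsto1-t$, and rescale the output. The result is a ReLU network $H:[0,1]^n\to[-1,1]$ that returns the label on all such strings.

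Choose $2n+1$ disjoint open intervals in $(-\frac12,\frac12)$. Let $s_j$ equal $0$ to the left of the $j$-th interval, equal $1$ to its right, and be linear on it. Apply $s_j$ coordinatewise and set

$$F(y)=\sum_{j=1}^{2n+1}H(s_j(y)).$$

Let $(x,\sigma)$ be a data point and let $\|y-x\|_p<r_*$. Fewer than $q/4$ coordinates satisfy $|y_i-x_i|>\frac12$. At least $n+1$ intervals contain no coordinate of $y$. For each of them, $s_j(y)$ is a Boolean string with fewer than $q/4$ wrong bits. Hence $\sigma F(y)\ge(n+1)-n>0$, which proves part (a).

## 5 Proofs

### 5.1 Reduction to a single leaf

Bound tightening produces very deep trees, so we cannot afford to lose mass at every level. The following lemma loses a polynomial factor only $\log_2K$ times.

**Lemma 5.1.** *Let $\mu,\nu$ be distributions on $\Omega$, and let $\mu(A),\nu(B)>0$. Suppose each $x\in A$ has a $\Phi$-tree with at most $K$ leaves whose root region contains $B$. Then there are $A'\subseteq A$ and $B'\subseteq B$ with*

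$$\frac{\mu(A')}{\mu(A)},\ \frac{\nu(B')}{\nu(B)}\ \ge\ (NK)^{-\log_2K}$$

*such that, for every $x\in A'$, the set $B'$ lies in a single leaf of the tree of $x$.*

*Proof.* See Section 9. ∎

On such sets, the different relaxations merge into one.

**Lemma 5.2.** *Suppose the trees in Lemma 5.1 are certificates of radius $h$ and degree $D$. Then there are $R\le(N+1)^{D+1}$ and maps $U:A'\to\mathbb S_+^R$, $V:B'\to\mathbb S_+^R$ with*

$$\Delta(x,y)-h=\operatorname{tr}\big(U(x)V(y)\big)\qquad\text{on }A'\times B'. \tag{5.1}$$

*Proof.* Let $l_j=\min_{B'}\phi_j$ and $\psi_j=\phi_j-l_j$, so that $\psi_j\ge0$ on $B'$. Fix $x\in A'$ and consider (2.1) at the leaf containing $B'$. Every slack $\phi_j-t$ used there is nonnegative on $B'$. It therefore equals $\psi_j$ plus the nonnegative constant $l_j-t$.

Expanding the products gives

$$\Delta(x,y)-h=\sum_{|\gamma|\le D}\psi^\gamma(y)\,\Phi(y)^\top Q_\gamma(x)\,\Phi(y),\qquad Q_\gamma(x)\succeq0,$$

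where $\psi^\gamma$ ranges over at most $(N+1)^D$ monomials. Take $U(x)=\bigoplus_\gamma Q_\gamma(x)$ and $V(y)=\bigoplus_\gamma\psi^\gamma(y)\Phi(y)\Phi(y)^\top$. ∎

### 5.2 Signed averages

A *signed average* on a set $A$ is a linear functional on the real functions on $A$ that maps $1$ to $1$. We apply it entrywise to vectors and matrices.

The support of a $k$-wise uniform distribution may be far from almost all of $\Omega$. Nevertheless, many points of $\Omega$ are close to signed averages that nearly preserve a prescribed positivity constraint.

**Lemma 5.3.** *Let $\mu$ be $k$-wise uniform and let $\mu(A)=\alpha>0$. Let $U:A\to\mathbb S_+^R$ satisfy $\operatorname{tr}U\le1$. Let $1\le J<k/2$ be an integer, and suppose*

$$5(R+2n+1)^3e^{-J}/\alpha\le\beta\le1/8 .$$

*Then there is $Z\subseteq\Omega$ with $\mathbb P(Z)\ge\alpha/4$ such that every $z\in Z$ has a signed average $E_z$ on $A$ for which $v=E_z[x]$ and $X=E_z[U]$ satisfy*

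$$\|v\|_\infty\le2,\qquad \|v-z\|_1\le16nJ^{5/3}k^{-2/3}+16\beta,$$

$$\operatorname{tr}X_-\le4\beta,\qquad \operatorname{tr}X_+\le2 .$$

*Proof.* See Section 10. ∎

### 5.3 The rank bound on large subsets

**Lemma 5.4.** *Let $\mu,\nu$ be $k$-wise uniform, let $\mu(A'),\nu(B')\ge e^{-s}$, and suppose (5.1) holds with $h>0$. Put $J=\lceil s+4\log(Rn)+12\rceil$. Then*

$$h\le\sqrt{2n(s+3)}+24nJ^{5/3}k^{-2/3}+1 .$$

*Proof.* Identity (5.1) implies $h\le n$, so the claim is trivial if $J\ge k/2$. Assume $J<k/2$, and discard the $\mu$-null points of $A'$.

We first rescale the factors. Let $\bar U=\mathbb E_\mu[U\mid A']$. Its range contains that of every $U(x)$. Replace $U$ by $\bar U^{-1/2}U\bar U^{-1/2}$, using the pseudoinverse, and replace $V$ by $\bar U^{1/2}V\bar U^{1/2}$. This preserves (5.1). It also gives $\mathbb E_\mu[\operatorname{tr}U\mid A']\le R$ and

$$\operatorname{tr}V(y)=\mathbb E_\mu[\Delta(x,y)-h\mid x\in A']\le n .$$

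By Markov's inequality, $A''=\{x\in A':\operatorname{tr}U(x)\le2R\}$ has $\mu(A'')\ge e^{-s}/2$. Dividing $U$ by $2R$ and $V$ by $n$, we obtain factors of trace at most $1$ with

$$\Delta(x,y)-h=2Rn\operatorname{tr}\big(U(x)V(y)\big)\qquad\text{on }A''\times B'. \tag{5.2}$$

Set $\beta=1/(100Rn)$. Since $R+2n+1\le4Rn$ and $e^{12}>64000$, Lemma 5.3 applies to both $(\mu,A'',U)$ and $(\nu,B',V)$. It yields sets $Z,Z'$, each of uniform measure at least $e^{-s}/8$. By Lemma 7.3 there are $z\in Z$ and $z'\in Z'$ with

$$\Delta(z,z')\le\sqrt{2n(s+3)}.$$

Let $(v,X)$ and $(v',Y)$ be the corresponding signed averages. Averaging (5.2) in $x$ and then in $y$ gives

$$\tfrac12\big(n-\langle v,v'\rangle\big)-h=2Rn\operatorname{tr}(XY).$$

On the right,

$$\operatorname{tr}(XY)\ge-\operatorname{tr}X_+\operatorname{tr}Y_--\operatorname{tr}X_-\operatorname{tr}Y_+\ge-16\beta .$$

On the left,

$$\langle v,v'\rangle\ge\langle z,z'\rangle-2\|v-z\|_1-\|v'-z'\|_1 .$$

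Combining the three displays,

$$h\le\Delta(z,z')+24nJ^{5/3}k^{-2/3}+24\beta+32Rn\beta .$$

The last two terms sum to less than $1$. ∎

*Proof of Theorem 3.1.* Let $A$ be the set of points in hypothesis 1, and let $B=\{F\le0\}$, which is the root region of every certificate. Lemmas 5.1 and 5.2 give (5.1) with $R\le M$, on sets of mass at least $e^{-s}$, where

$$s=\log M+\log_2K\cdot\log(NK)\le4\log^2M .$$

Here we used $M\ge N+1\ge3$. The integer $J$ of Lemma 5.4 is then at most $25\log^2M$, and that lemma gives the theorem. ∎

## 6 Discussion

On the task of Section 4, a small network is robust, yet no choice of network lets Algorithm 1 certify a comparable radius efficiently. The obstruction is the length of the certificate. Better training, faster solvers and better branching heuristics cannot remove it. The task is a worst-case construction, and we make no claim about natural data.

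Several cases are not covered. For $p=\infty$, a single coordinate can separate two large subsets, so the analogue of Lemma 5.4 fails. Our model also excludes splits along arbitrary directions chosen separately for each input, nonconstant multipliers of the ball constraint, and statistical certificates such as randomized smoothing [4]. Finally, we do not expect the exponent $1/5$ in Remark 3.3 to be optimal.

## 7 Technical lemmas

The first lemma is known. It combines complex hypercontractivity [29] with a conformal mapping argument, as in [7, 21]. We include the short proof of the case we need.

**Lemma 7.1.** *Let $0<\tau<1$ and $\rho_0=(1-\tau)/(1+\tau)$. For every $f:\Omega\to\mathbb R$ and integer $d\ge0$, there is a real polynomial $g$ of degree at most $d$ with*

$$\|P_{\rho_0}f-g\|_{L^4}\le e^{-2(d+1)\tau^{3/2}}\|f\|_{L^4}.$$

*Proof.* For complex $a,b,z$, a uniform sign $\epsilon$ and $w=\bar ab$,

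$$\mathbb E|a+\epsilon zb|^4=|a|^4+|zb|^4+4|z|^2|w|^2+2\operatorname{Re}(z^2w^2).$$

On the domain $\mathcal D=\{z:|1-z^2|<2(1-|z|^2)\}$, this is at most its value at $z=1$. Applying the inequality one coordinate at a time shows that $P_z$ contracts complex $L^4$ for $z\in\mathcal D$.

The map $\zeta=(1-z)/(1+z)$ sends $\mathcal D$ onto the sector $|\arg\zeta|<\pi/3$. Hence $\varphi(z)=(1-\zeta^{3/2})/(1+\zeta^{3/2})$ maps $\mathcal D$ conformally onto the unit disk. It satisfies $\varphi(0)=0$ and $0<\varphi(\rho_0)\le e^{-2\tau^{3/2}}$.

Let $\Lambda$ be a functional of norm at most $1$ on $L^4$ that annihilates all polynomials of degree at most $d$. The function $z\mapsto\Lambda(P_zf)$ is bounded by $\|f\|_{L^4}$ on $\mathcal D$ and vanishes to order at least $d+1$ at $0$. The Schwarz lemma gives

$$|\Lambda(P_{\rho_0}f)|\le\varphi(\rho_0)^{d+1}\|f\|_{L^4}.$$

By duality, some complex polynomial of degree at most $d$ achieves the stated bound. Take its real part. ∎

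For a distribution $\mu$ and a scalar or matrix-valued function $W$ on $\Omega$, define

$$\mathcal L_\rho W=\sum_{|I|\le k/2}\rho^{|I|}\,\mathbb E_\mu[W\chi_I]\,\chi_I .$$

If $\mu$ is $k$-wise uniform, the characters in this sum are orthonormal in $L^2(\mu)$. For scalar $W$ and $\rho\in[0,1]$, Bessel's inequality then gives

$$\|\mathcal L_\rho W\|_{L^2}\le\|W\|_{L^2(\mu)}. \tag{7.1}$$

**Lemma 7.2.** *For every integer $1\le J<k/2$ there is $\rho\in(0,1)$ with $1-\rho\le4J^{5/3}k^{-2/3}$ such that the following holds. If $\mu$ is $k$-wise uniform and $W:\Omega\to\mathbb S^R_+$ satisfies $W\preceq \mathrm{Id}$, then*

$$\mathbb E\operatorname{tr}(\mathcal L_\rho W)_-\le5R^3e^{-J}.$$

*Proof.* Set $\tau=(2J/k)^{2/3}$, $\rho_0=(1-\tau)/(1+\tau)$, $P=P_{\rho_0}$ and $\rho=\rho_0^J$. Then $1-\rho\le2J\tau\le4J^{5/3}k^{-2/3}$.

Let $G_0(z)$ be the projector onto the negative eigenspace of $\mathcal L_\rho W(z)$. Define

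$$H_j=P\sqrt{G_j},\qquad G_{j+1}=PG_j-H_j^2 .$$

Thus $G_{j+1}(z)$ is the matrix variance of $\sqrt{G_j}$ at a noisy copy of $z$. A random symmetric matrix with $0\preceq X\preceq c\,\mathrm{Id}$ satisfies

$$0\preceq\mathbb E(X-\mathbb EX)^2\preceq\mathbb E\big(X-\tfrac c2\mathrm{Id}\big)^2\preceq\tfrac{c^2}4\mathrm{Id}.$$

By induction, the recursion is well defined and $0\preceq G_j\preceq4^{-j}\mathrm{Id}$. Telescoping gives

$$P^JG_0=G_J+\sum_{j<J}P^{J-1-j}\big[H_j^2\big].$$

Apply Lemma 7.1 with $d=\lfloor k/4\rfloor$ to the entries of $\sqrt{G_j}$, which are bounded by $2^{-j}$. Since $2(d+1)\tau^{3/2}\ge J$, we obtain a symmetric matrix polynomial $\tilde H_j$ of degree at most $d$ whose entries are within $2^{-j}e^{-J}$ of those of $H_j$ in $L^4$. Write

$$H_j^2-\tilde H_j^2=(H_j-\tilde H_j)H_j+\tilde H_j(H_j-\tilde H_j).$$

By Hölder's inequality, each entry of this matrix has $L^2$ norm at most $3R4^{-j}e^{-J}$.

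Now put $\Gamma=\sum_{j<J}P^{J-1-j}[\tilde H_j^2]$. It is positive semidefinite at every point and has degree at most $k/2$. Each entry of $P^JG_0-\Gamma$ has $L^2$ norm at most $4^{-J}+4Re^{-J}\le5Re^{-J}$. By (7.1), each entry of $\mathcal L_1W$ has $L^2$ norm at most $1$. Since $P$ is self-adjoint and $\mathcal L_\rho=P^J\mathcal L_1$,

$$-\mathbb E\operatorname{tr}(\mathcal L_\rho W)_-=\mathbb E\operatorname{tr}\big((P^JG_0)\,\mathcal L_1W\big)\ge\mathbb E\operatorname{tr}(\Gamma\,\mathcal L_1W)-5R^3e^{-J}.$$

Because $\Gamma$ has degree at most $k/2$, we have $\mathbb E\operatorname{tr}(\Gamma\,\mathcal L_1W)=\mathbb E_\mu\operatorname{tr}(\Gamma W)\ge0$. ∎

**Lemma 7.3.** *If $\mathbb P(Z),\mathbb P(Z')\ge e^{-t}$, then some $z\in Z$ and $z'\in Z'$ satisfy $\Delta(z,z')\le\sqrt{2nt}$.*

*Proof.* Let $f=\Delta(\cdot,Z)$. By the bounded differences inequality [3, 20], each of the events $\{\pm(f-\mathbb Ef)\ge u\}$ has probability at most $e^{-2u^2/n}$ for $u\ge0$. Since $f=0$ on $Z$, we get $\mathbb Ef\le\sqrt{nt/2}$. Likewise, $\min_{Z'}f\le\mathbb Ef+\sqrt{nt/2}$. ∎

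## 8 Appendix A: Proof of Lemma 2.2

Let $h=(r/2)^p$ and $\delta=y-x$. We first rewrite the constraints (R3), normalized so that $\|w\|_{p'}=1$. For $p>1$,

$$r-\langle w,\delta\rangle=\frac{r^{1-p}}p\big(r^p-\|\delta\|_p^p\big)+\sum_i\Big(\frac{r|w_i|^{p'}}{p'}+\frac{r^{1-p}|\delta_i|^p}p-w_i\delta_i\Big).$$

For $p=1$,

$$r-\langle w,\delta\rangle=\big(r-\|\delta\|_1\big)+\sum_i\big(|\delta_i|-w_i\delta_i\big).$$

Each summand is a nonnegative function of $y_i$, by Young's inequality in the first case. On $\Omega$ it is therefore a nonnegative combination of $(1+y_i)^2$ and $(1-y_i)^2$. Also, $r^p-\|\delta\|_p^p=2^p(h-\Delta(x,y))$ on $\Omega$. Hence any derivation of a function $f$ gives

$$f=\Sigma+\lambda\big(h-\Delta(x,\cdot)\big),\qquad\lambda\ge0, \tag{8.1}$$

on the points of $\Omega$ in the current region. Here $\Sigma$ has the form of the right side of (2.1) with $D=2$.

We now build the tree step by step.

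- A *Split* becomes a node with children $\{\phi\le t\}$ and $\{\phi>t\}$. Making one inequality strict only shrinks a region, so later derivations remain valid.
- A *Tighten* becomes the same kind of node, and the computation continues in the child $\{\phi\le t\}$. On the other child, (8.1) reads $\lambda(\Delta-h)=\Sigma+(\phi-t)$, and the right side is strictly positive. Either that region is empty, or $\lambda>0$ and division by $\lambda$ gives (2.1). So this child is a valid leaf.
- A *Prune* gives $\lambda(\Delta-h)=\Sigma+1$. The current node is a valid leaf for the same reason.

Each Split or Tighten adds one leaf, and at least one step is a Prune. The tree therefore has at most $K$ leaves. ∎

## 9 Appendix B: Proof of Lemma 5.1

We use induction on $K$. The case $K=1$ is trivial, so let $K\ge2$ and put $\eta=1/(NK)$.

In each tree, define the *heavy path* by starting at the root and always moving to a child with the largest number of leaves. It has at most $K-1$ internal nodes. At each of them the other child, called *light*, has at most $K/2$ leaves.

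Fix one describing test for each light child. For $i\le K-1$ and $j\le N$, set $t_{ij}(x)=t$ if the light child of the $i$-th internal node on the heavy path of $x$ is described by $\phi_j\ge t$. In all other cases set $t_{ij}(x)=+\infty$.

Start with $A^*=A$ and $B^*=B$, and process the pairs $(i,j)$ in lexicographic order. At the pair $(i,j)$, let $\tau$ be the smallest real number such that

$$\mu\{x\in A^*:t_{ij}(x)\le\tau\}\ge\eta\,\mu(A).$$

If there is none, let $\tau=+\infty$. Define

$$A_1=\{x\in A^*:t_{ij}(x)\le\tau\},\qquad B_1=\{y\in B^*:\phi_j(y)\ge\tau\}.$$

If $\nu(B_1)\ge\eta\,\nu(B)$, stop. Otherwise, delete $B_1$ from $B^*$ and delete $\{x:t_{ij}(x)<\tau\}$ from $A^*$. The first deletion removes mass less than $\eta\,\nu(B)$. By the choice of $\tau$ and the finiteness of $\Omega$, the second removes mass less than $\eta\,\mu(A)$. Afterwards,

$$\phi_j(y)<\tau\le t_{ij}(x)\qquad\text{for all }(x,y)\in A^*\times B^*, \tag{9.1}$$

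and later deletions preserve this. There are two cases.

- *The process never stops.* Each of $A^*$ and $B^*$ retains at least a fraction $1-N(K-1)\eta=1/K$ of its mass. By (9.1), every $y\in B^*$ follows the heavy path of every $x\in A^*$ to its leaf. Take $A'=A^*$ and $B'=B^*$.

- *The process stops at $(i,j)$.* Then $\tau$ is finite, and both $A_1$ and $B_1$ retain at least a fraction $\eta$ of the original mass. Let $x\in A_1$ and $y\in B_1$. By (9.1) for the earlier pairs, $y$ follows the heavy path of $x$ to its $i$-th node. There $\phi_j(y)\ge\tau\ge t_{ij}(x)$, so $y$ enters the light child. Apply the induction hypothesis to $A_1$, $B_1$ and the subtrees rooted at these light children. The fraction retained overall is at least
$$\eta\,(NK)^{-(\log_2K-1)}=(NK)^{-\log_2K}.$$

This completes the induction. ∎

## 10 Appendix C: Proof of Lemma 5.3

For $x\in A$, define the block-diagonal matrix

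$$W(x)=U(x)\oplus\big(1-\operatorname{tr}U(x)\big)\oplus\bigoplus_{i=1}^n\Big(\frac{1+x_i}2\oplus\frac{1-x_i}2\Big),$$

and set $W=0$ outside $A$. It has order $R+2n+1$ and satisfies $0\preceq W\preceq\mathrm{Id}$. Take $\rho$ from Lemma 7.2 and put $\mathcal L=\alpha^{-1}\mathcal L_\rho$. Consider the three functions

$$w=\mathcal L\mathbf 1_A,\qquad \xi=\operatorname{tr}(\mathcal LW)_-,\qquad f(z)=\sum_{i=1}^n|f_i(z)|,$$

where $f_i(z)=\frac12\big(w(z)-z_i\,\mathcal L(x_i\mathbf 1_A)(z)\big)$.

We have $\mathbb Ew=1$, and (7.1) gives $\mathbb Ew^2\le1/\alpha$. Lemma 7.2 gives $\mathbb E\xi\le\beta$.

Reading off the Fourier coefficient of $z_i$ gives $\mathbb E[z_i\,\mathcal L(x_i\mathbf 1_A)(z)]=\rho$, so $\mathbb Ef_i=(1-\rho)/2$. For each $z$, the numbers $f_1(z),\dots,f_n(z)$ occupy different $1\times1$ blocks of $\mathcal LW(z)$. Their negative parts therefore sum to at most $\xi(z)$. Hence

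$$\mathbb Ef\le\bar f:=\tfrac12n(1-\rho)+2\beta .$$

Define

$$Z=\{z:\ w(z)>0,\ \ \xi(z)\le4\beta\,w(z),\ \ f(z)\le4\bar f\,w(z)\}.$$

Outside $Z$ we have $w\le\xi/(4\beta)+f/(4\bar f)$. The right side is nonnegative and has mean at most $1/2$, so $\mathbb E[w\mathbf 1_Z]\ge1/2$. The Cauchy–Schwarz inequality now gives $\mathbb P(Z)\ge\alpha/4$.

For $z\in Z$, let

$$E_z[u]=\frac{\mathcal L(u\mathbf 1_A)(z)}{w(z)}.$$

This is a signed average on $A$, and $\operatorname{tr}(E_z[W])_-\le4\beta$. Reading this bound block by block gives

$$\operatorname{tr}X_-\le4\beta,\qquad \operatorname{tr}X\le1+4\beta,\qquad \|v\|_\infty\le1+8\beta\le2 .$$

It follows that $\operatorname{tr}X_+\le1+8\beta\le2$. Finally, $f_i(z)/w(z)=(1-z_iv_i)/2$, so

$$\|v-z\|_1=\frac{2f(z)}{w(z)}\le4n(1-\rho)+16\beta\le16nJ^{5/3}k^{-2/3}+16\beta .\qquad∎$$
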